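\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Tight Bounds for the Distributed Experts Problem\\ with Submodular and General Norm Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed experts problem, in which $s$ servers observe local losses of $n$ experts for $T$ days and the loss of an expert is a norm of its $s$ local losses. Earlier protocols treat $\ell_p$ norms, and Woodruff and Zhou asked for an extension to submodular objectives. We show that for ordinary regret $R$, the trivial bound of $\tO(ns/R^2)$ bits is already optimal. We then determine the cost of competing with $\alpha$ times the loss of the best expert, for every $\alpha$ above a polylogarithmic threshold. In the broadcast model, this cost is $\tT(n+ns/\alpha^3+s/R)$ bits for the worst submodular norm and $\tT(n+ns/\alpha^2+s/R)$ bits for the worst monotone norm. In the message-passing model, it is $\tT(ns+s/R)$ bits for both. As a by-product, the one-pass space complexity of $\alpha$-approximating a known monotone submodular function on $s$ elements is $\tT(1+s/\alpha^3)$.
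\end{abstract}

\section{Introduction}
A system that chooses among many candidate models rarely sees their performance in one place. Each model is evaluated on data held at several sites, and its loss is an aggregate of the local losses. The appropriate aggregate is often not symmetric in the sites. For example, sites may serve overlapping populations, so that a second failure in one region does less harm than a first failure in another. Diminishing effects of this kind are described by submodular functions, and more general risk measures by monotone norms.

When all losses are visible, multiplicative weights competes with the best of $n$ experts over $T$ days with average regret $O(\sqrt{\log n/T})$~\cite{LW94}. When the losses are spread over $s$ servers, the main cost is communication. Jia et al.~\cite{JPT24} gave protocols for the sum, the maximum and $\ell_p$ norms when messages are broadcast. Woodruff and Zhou~\cite{WZ26} handled $\ell_p$ norms over private channels, using the max-stability of exponential random variables, and closed by asking about submodular objectives.

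We determine the communication needed for submodular losses, and also for arbitrary monotone norms. With ordinary regret no saving is possible. Once the learner may lose a factor $\alpha$ against the best expert, the cost per expert falls as $\alpha^{-2}$ for general norms and as $\alpha^{-3}$ for submodular ones, and it is paid essentially once for the whole horizon.

\subsection{Distributed Online Learning with Experts under General Norms}
There are $s\ge2$ servers, $n\ge2$ experts and a coordinator. A norm on $\mathbb{R}^s$ is \emph{monotone} if $\|x\|\le\|y\|$ whenever $|x_j|\le|y_j|$ for all $j$; we allow it to vanish on some coordinates. All parties know a monotone norm, scaled so that $\|\one_{[s]}\|=1$. We write
\[f(S)=\|\one_S\|\qquad(S\subseteq[s]),\]
and call the norm \emph{submodular} if $f$ is submodular. Every $\ell_p$ norm is submodular. Every monotone submodular $f$ with $f(\emptyset)=0$ and $f([s])=1$ arises in this way, from its Lov\'asz extension $\|x\|=\int_0^\infty f(\{j:|x_j|>\theta\})\,d\theta$~\cite{Lov83}.

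\paragraph{Online learning with experts.}
On day $t\in[T]$, the coordinator picks an expert $i_t$. Server $j$ then sees a local loss $\ell_i(j,t)\in[0,1]$ for each expert $i$, and the loss of that expert is $L_i(t)=\|(\ell_i(1,t),\ldots,\ell_i(s,t))\|$. As in~\cite{KKL09}, a protocol has \emph{$\alpha$-regret} $R$ if it guarantees
\[\E\sum_{t\in[T]}L_{i_t}(t)\le\alpha\cdot\E\min_{i\in[n]}\sum_{t\in[T]}L_i(t)+RT.\]
Ordinary regret is the case $\alpha=1$. Our protocols work against an adaptive adversary, who chooses the losses of day $t$ knowing everything that happened earlier, but not the coins of day $t$. Our lower bounds use losses fixed in advance.

\paragraph{Communication complexity.}
We use the two models of~\cite{JPT24}. In the \emph{broadcast model}, every party sees every message. In the \emph{message-passing model}, each server has a private channel to the coordinator. In both, a server speaks only when the coordinator calls on it, and messages are nonempty and self-delimiting. The parties have public and private coins, and their memory and computation are unrestricted. The cost of a protocol is the expected total number of bits sent on the worst input. The notation $\tO,\tT$ hides factors polynomial in $\log(nsT)$, and $C$ denotes a sufficiently large absolute constant.

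\subsection{Our Contributions}
For any monotone norm and $T\ge C\log n/R^2$, ordinary regret $R$ can be achieved with $\tO(ns/R^2)$ bits by sending all local losses, suitably rounded, on $O(\log n/R^2)$ random days~\cite{CLS05}. We first show that submodularity does not help here.

\begin{theorem}\label{thm:exact}
Suppose $R\le1/C$ and $s\ge C\log(n/R)$. There is a submodular norm for which ordinary regret $R$ requires $\Omega(ns/R^2)$ bits, even in the broadcast model.
\end{theorem}

Thus any general saving must come with an approximation factor. The next three theorems assume
\begin{equation}\label{eq:range}
\alpha\ge C\log n\cdot\log^2\frac1R,\qquad\frac{C\log^2(nT)}{T}\le R\le\frac1{100}.
\end{equation}
As a warm-up, we settle the class of all monotone norms.

\begin{theorem}\label{thm:norm}
For every monotone norm, there is a broadcast protocol with $\alpha$-regret $R$ that uses $\tO(n+ns/\alpha^2+s/R)$ bits. For some monotone norm, this is optimal up to a polylogarithmic factor.
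\end{theorem}

Our main result is that submodularity saves exactly one more factor of $\alpha$.

\begin{theorem}\label{thm:sub}
For every submodular norm, there is a broadcast protocol with $\alpha$-regret $R$ that uses $\tO(n+ns/\alpha^3+s/R)$ bits. For some submodular norm, this is optimal up to a polylogarithmic factor.
\end{theorem}

Over private channels the two classes cost the same, and increasing $\alpha$ further does not help.

\begin{theorem}\label{thm:mp}
For every monotone norm, there is a message-passing protocol with $\alpha$-regret $R$ that uses $\tO(ns+s/R)$ bits. For the $\ell_\infty$ norm, this is optimal up to a polylogarithmic factor.
\end{theorem}

In all three bounds, $n$ and $1/R$ appear in different terms. The term $s/R$ pays only for calling on servers that have nothing to report. The lower bounds hold for every $\alpha\ge1$, so for constant $R$ the trivial protocol extends the three theorems to all $\alpha\ge1$. Figure~\ref{fig:comp} compares our results with earlier ones.

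\begin{figure}[!htb]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Norm & Model & Factor & Communication (bits)\\\hline\hline
\cite{JPT24} & $\ell_1$; $\ell_p$, $2<p\le\infty$ & broadcast & $1$ & $\tO(n/R^2+Ts)$\\
\cite{WZ26} & $\ell_p$ & message-passing & $1$ & $\tO\big(\frac{n+s}{R^2}\max(s^{1-2/p},1)\big)$\\\hline
Theorem~\ref{thm:exact} & submodular & either & $1$ & $\tT(ns/R^2)$\\
Theorem~\ref{thm:norm} & monotone & broadcast & $\alpha$ & $\tT(n+ns/\alpha^2+s/R)$\\
Theorem~\ref{thm:sub} & submodular & broadcast & $\alpha$ & $\tT(n+ns/\alpha^3+s/R)$\\
Theorem~\ref{thm:mp} & either class & message-passing & $\alpha$ & $\tT(ns+s/R)$\\\hline
\end{tabular}
\caption{Communication for regret $R$, with losses scaled to $[0,1]$. Our bounds are for the worst norm in each class.}
\label{fig:comp}
\end{figure}

The subroutine behind Theorem~\ref{thm:sub} makes one pass over the servers, so it also answers a question about data streams. Here the elements of a set $S\subseteq[s]$ arrive once each, in an arbitrary order fixed in advance. Random bits and tables depending only on $f$ are not counted as space.

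\begin{corollary}\label{cor:stream}
Let $\alpha\ge1$, and let $f$ be monotone and submodular, with $f(\emptyset)=0$ and all nonzero values in $[s^{-O(1)},1]$. One pass and $(1+s/\alpha^3)\cdot\mathrm{polylog}(s)$ bits of space suffice to output a value in $[f(S),\alpha f(S)]$ with probability $2/3$. For some such $f$, this is optimal up to a polylogarithmic factor.
\end{corollary}

\paragraph{Algorithmic and technical novelties.}
The protocols of~\cite{JPT24,WZ26} spend communication to obtain unbiased estimates of the losses. We instead charge each expert for the communication it causes, and design the protocol so that this charge approximates its loss. An expert that exhausts a small budget is retired until the next phase. One rule therefore controls both regret and communication.

For a general norm, we save one factor of $\alpha$ by ignoring a fixed set of servers of small value, and another by sampling. The third factor is the main difficulty. We let a server speak with probability proportional to its marginal value given the servers that have already spoken. The number of speakers in a group then grows only as the square root of the size of the group, so it pays to sample the servers in groups. Our structural result, Lemma~\ref{lem:partition}, shows that every submodular function has a random system of groups that is good for all inputs of small value at once. The groups depend only on $f$ and the parameters, and we do not claim that they can be computed efficiently.

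\subsection{Preliminaries}
For a vector $a$, let $a(S)=\sum_{j\in S}a_j$. For a set function $h$, let $h(S\mid U)=h(S\cup U)-h(U)$, and write $h(j\mid U)$ when $S=\{j\}$. A \emph{polymatroid} is a monotone submodular function that vanishes on $\emptyset$. If $h$ is a polymatroid then so is $h(\cdot\mid U)$, and $h(S\mid U)$ is nonincreasing in $U$. Averages of polymatroids are polymatroids. Besides the Chernoff and Hoeffding bounds, we use two standard inequalities; see~\cite{BLM13}.

\begin{fact}[Efron--Stein]\label{fact:es}
Let $X$ be a function of independent bits, where bit $u$ equals $1$ with probability $p_u$ and flipping it changes $X$ by at most $v_u$. Then $\mathrm{Var}(X)\le\sum_up_uv_u^2$.
\end{fact}

\begin{fact}[Uniform convergence]\label{fact:vc}
Draw $K$ independent samples from a distribution on $\mathbb{R}^s$. With probability at least $0.9$, the empirical and true measures of every halfspace differ by $O(\sqrt{s/K})$.
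\end{fact}

The following published results are used only for lower bounds.

\begin{theorem}[Disjointness \cite{KS92,BEO13,CM15}]\label{thm:disj}
Deciding with small constant error whether $s\ge2$ subsets of $[n]$, one per server, have a common element takes $\Omega(ns)$ bits in the message-passing model. For two parties, it takes $\Omega(n)$ bits.
\end{theorem}

\begin{theorem}[Lifting \cite{CFK21}]\label{thm:lift}
Fix a search problem on $\{0,1\}^N$, and let $b$ be at least a sufficiently large constant times $\log N$. Alice holds $x_1,\ldots,x_N\in\mathbb{F}_2^b$ and Bob holds $y_1,\ldots,y_N\in\mathbb{F}_2^b$. If a public-coin protocol with $Q$ bits solves the problem on $(\langle x_u,y_u\rangle)_{u\in[N]}$ with error $\delta$, then a randomized decision tree of depth $O(Q/b+1)$ solves it with error $\delta+2^{-\Omega(b)}$.
\end{theorem}

\begin{theorem}[Best coin \cite{MT04}]\label{thm:coin}
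There are constants $\eps_0,\delta_0>0$ such that for $\eps\le\eps_0$, finding among $n\ge2$ coins one whose bias is within $\eps$ of the smallest, with error at most $\delta_0$, takes $\Omega(n/\eps^2)$ flips in the worst case.
\end{theorem}

\section{Related Works}
We review the closest work on experts and then on evaluating set functions, and record the ideas that we borrow.

\subsection{Learning with Experts under Resource Constraints}
\paragraph{Communication and memory.}
Kanade, Liu and Radunovi\'c~\cite{KLR12} studied a model in which a single site sees all losses of a day. The model used here is due to Jia et al.~\cite{JPT24}. They proved an $\Omega(n/R^2)$ lower bound when the servers have little memory, and an $\Omega(ns)$ bound for the maximum in the message-passing model. Woodruff and Zhou~\cite{WZ26} extended the message-passing upper bounds to $\ell_p$ norms and removed the linear dependence on $T$. A parallel line of work bounds the memory of a single learner~\cite{SWXZ22,PR23}.

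\paragraph{Techniques.}
Playing a random surviving expert in phases is the marking strategy for uniform metrical task systems~\cite{BLS92}. Our lower bounds hide one special expert among many, as in Shamir's hide-and-seek problem~\cite{Sha14}, and use the direct-sum method of~\cite{BJKS04}.

\subsection{Evaluating Norms and Submodular Functions}
\paragraph{Known approximations.}
Goemans et al.~\cite{GHIM09} approximate every polymatroid within $\tO(\sqrt s)$ by the square root of an additive function, and the same factor is achievable with succinct descriptions of subadditive functions~\cite{BDF12,BCIW12}. An additive function is cheap to estimate, so~\cite{GHIM09} gives one point, $\alpha=\tO(\sqrt s)$, at which evaluation is cheap. At the other end, Yaroslavtsev and Zhou~\cite{YZ19} proved that linear sketches and one-way protocols for a known submodular function under XOR updates need $\Omega(s)$ bits at small constant error. We know of no earlier tight bounds between these two ends. Sharper results are known for symmetric norms in streams~\cite{BBC17} and for distributed $\ell_p$ norm estimation~\cite{WXZ26}.

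\paragraph{Techniques.}
The hard submodular function in Lemma~\ref{lem:hard} is the construction of Balcan and Harvey~\cite{BH11}, who used it for an $\tilde\Omega(s^{1/3})$ lower bound on learning; we only change its parameters. The hard norm in that lemma resembles the examples of~\cite{BDF12,BCIW12}. Perturbing a concave function near a well-separated family of sets, as we do for Theorem~\ref{thm:exact}, is in the spirit of~\cite{DV13}. Lemma~\ref{lem:pin} transfers the pinning argument for entropy~\cite{Mon08,RT12} to polymatroids. Sampling in proportion to a current marginal value appears in online facility location~\cite{Mey01} and online row sampling~\cite{CMP16}.

\section{Warm-Up: A Simple Detector}\label{sec:simple}
We begin with one expert, one day and losses in $\{0,1\}$. The input is a set $S\subseteq[s]$, and server $j$ knows only whether $j\in S$. We want to notice when $f(S)$ reaches a level $H$, while saying almost nothing when $f(S)$ is far below it.

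\begin{definition}[Detector]
Consider a randomized procedure that visits the servers once, in order. Each server sees the earlier announcements and the public coins, and either announces itself or passes. The set $J$ of announced servers determines a \emph{charge} $c\in[0,1]$. The procedure is a \emph{$(\beta,k)$-detector at level $H$} if, for every $S$:
\begin{enumerate}
\item[(D1)] $|J|\le kc$ always;
\item[(D2)] $\E[c]\le\beta f(S)/H$;
\item[(D3)] $\E[c]\ge1/2$ if $f(S)\ge H$.
\end{enumerate}
\end{definition}

Both of our detectors have a parameter $\tau\ge1$ and use
\begin{equation}\label{eq:charge}
r=\frac{H}{128\tau},\qquad c=\min\left\{1,\ \frac{|J|}{k}+\frac{f(J)}{r}\right\}.
\end{equation}
Call server $j$ \emph{heavy} if $f(\{j\})>r$, and \emph{light} otherwise. The next lemma disposes of the easy cases.

\begin{lemma}\label{lem:easy}
Suppose that only servers in $S$ announce, at most $k$ of them do, and each heavy server in $S$ announces unless $k$ others already have. Suppose also that
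\begin{enumerate}
\item[(a)] $\E|J|\le kf(S)/r$ whenever $f(S)\le r$, and
\item[(b)] $\Pr[c=1]\ge1/2$ whenever $f(S)\ge H$ and all servers in $S$ are light.
\end{enumerate}
Then the procedure is a $(256\tau,k)$-detector at level $H$.
\end{lemma}
\begin{proof}
Property (D1) follows from $|J|\le k$ and~\eqref{eq:charge}. Property (D2) says that $\E[c]\le2f(S)/r$. This is trivial if $f(S)>r$, and otherwise follows from (a) and $f(J)\le f(S)$. If $S$ contains a heavy server then $c=1$, so (b) gives (D3).
\end{proof}

For a general norm, we discard a set $U$ that has many servers but little value. Any set of small value has few servers outside $U$, and a sample of them can be listed.

\begin{algorithm}[!htb]
\caption{Detector for a monotone norm}\label{alg:simple}
\begin{algorithmic}[1]
\REQUIRE Level $H$, parameter $\tau\ge1$, distributed set $S$
\STATE $k\gets\lceil s/\tau^2\rceil$, and let $U\subseteq[s]$ maximize $|U|-2sf(U)/H$
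\STATE Let $Z$ contain all heavy servers, and each light $j\notin U$ independently with probability $1/\tau$
\STATE The servers in $S\cap Z$ announce in order, stopping after $k$ announcements
\STATE Output the charge~\eqref{eq:charge}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:simple}
For every monotone norm, Algorithm~\ref{alg:simple} is a $(256\tau,\lceil s/\tau^2\rceil)$-detector at level $H$.
\end{lemma}
\begin{proof}
Comparing $U$ with $\emptyset$ gives $f(U)\le H/2$. Comparing $U$ with $U\cup S$ and using the triangle inequality gives $|S\setminus U|\le2sf(S)/H$. If $f(S)\le r$, then all servers in $S$ are light, and
\[\E|J|\le\frac{|S\setminus U|}{\tau}\le\frac{s}{64\tau^2}\cdot\frac{f(S)}r.\]
This is condition (a).

For (b), let $S'=S\setminus U$, so that $f(S')\ge H/2$. By duality there is a vector $a$ with $a(S')=f(S')$ and $\langle a,y\rangle\le\|y\|$ for all $y$. Since the norm ignores signs, we may take $a\ge0$. Then $a_j\le r$ for light $j$. Hence $X=a(S'\cap Z)$ satisfies $\E X\ge H/(2\tau)=64r$ and $\mathrm{Var}(X)\le r\,\E X$. Chebyshev's inequality gives $\Pr[X<r]\le4r/\E X\le1/16$. When $X\ge r$, either $|J|=k$, or $J=S\cap Z$ and $f(J)\ge X\ge r$. In both cases $c=1$.
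\end{proof}

\section{Communication-Regret Trade-Off}\label{sec:trade}
We now turn any family of $(\beta,k)$-detectors, one for each level, into a protocol for the experts problem. On a sampled day, each surviving expert is tested on a random level set of its local losses. It is retired when its charges reach a budget $M$. When no expert survives, a new \emph{phase} starts, with all experts restored and half the sampling rate.

Let $\Lambda=\{1,1/2,1/4,\ldots,\eps\}$, where $\eps$ is the largest power of two that is at most $R/10$. Set
\[M=\lceil6\ln(nT)\rceil,\qquad q_0=\frac{512M\ln(en)}{RT},\qquad q_d=2^{-d}q_0.\]
By~\eqref{eq:range}, $q_0\le1$. The protocol is Algorithm~\ref{alg:trade}. Days and pairs $(\theta,H)$ are sampled with public coins, and the probabilities of the pairs sum to less than $1$.

\begin{algorithm}[!htb]
\caption{Distributed protocol from detectors}\label{alg:trade}
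\begin{algorithmic}[1]
\REQUIRE Target regret $R$, a $(\beta,k)$-detector at each level $H\in\Lambda$
\STATE $d\gets0$, $\calA\gets[n]$, and $w_i\gets0$ for all $i$
\FOR{each day $t\in[T]$}
\STATE Play a uniformly random expert in $\calA$
\STATE With probability $1-q_d$, go to the next day
\FOR{each $i\in\calA$, in one common pass over the servers}
\STATE Pick $(\theta,H)\in\Lambda^2$ with probability $\theta H/4$; with the remaining probability, skip $i$
\STATE Run the detector at level $H$ on $\{j:\ell_i(j,t)\ge\theta\}$, and add its charge to $w_i$
\ENDFOR
\STATE Retire from $\calA$ every $i$ with $w_i\ge M$
\IF{$\calA=\emptyset$}
\STATE If $q_d\le M/(4T)$, give up: stop communicating and play arbitrarily
\STATE Otherwise $d\gets d+1$, $\calA\gets[n]$, and $w_i\gets0$ for all $i$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first show that the expected charge approximates the loss. For $x\in[0,1]^s$, let $S_\theta=\{j:x_j\ge\theta\}$. Let $\bar c_H(S)$ be the expected charge at level $H$ on input $S$, and define
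\[G(x)=\sum_{\theta,H\in\Lambda}\theta H\,\bar c_H(S_\theta)\le4.\]

\begin{lemma}\label{lem:surrogate}
For all $x\in[0,1]^s$, we have $\|x\|\le R/2+8G(x)$ and $G(x)\le\beta|\Lambda|^2\|x\|$.
\end{lemma}
\begin{proof}
Every $v\in[0,1]$ satisfies $v\le\eps+2\sum_{\theta\in\Lambda}\theta\,\one[v\ge\theta]$. Apply this to each $x_j$ and then to each $f(S_\theta)$:
\[\|x\|\le\eps+2\sum_\theta\theta f(S_\theta)\le5\eps+4\sum_{\theta,H}\theta H\,\one[f(S_\theta)\ge H].\]
The first claim follows by (D3). By (D2), each term of $G(x)$ is at most $\beta\theta f(S_\theta)\le\beta\|x\|$.
\end{proof}

\begin{lemma}\label{lem:regret}
Algorithm~\ref{alg:trade} has $\alpha$-regret $R$ for every $\alpha\ge256\ln(en)|\Lambda|^2\beta$.
\end{lemma}
\begin{proof}
Let $G_i(t)$ be the value of $G$ on the local losses of expert $i$ on day $t$, and let $G^*=\min_i\sum_tG_i(t)$. Let $\calA_t$ be the surviving set at the start of day $t$. If that day lies in phase $d$ and $i\in\calA_t$, then given the past and the losses of the day, the charge $c_i(t)$ has mean $\mu_i(t)=q_dG_i(t)/4$. Every phase has $q_d>M/(8T)$, so there are at most $1+\log_2(8T)\le T$ phases.

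Let $\calB$ be the event that some expert is retired in some phase in which its means $\mu_i(t)$ sum to at most $M/4$. Fix an expert $i$ and a phase. Since $e^c\le1+2c$ on $[0,1]$, the process $\exp\big(\sum_t(c_i(t)-2\mu_i(t))\big)$, summed over the days of that phase with $i\in\calA_t$, is a supermartingale. Markov's inequality and a union bound give
\[\Pr[\calB]\le nTe^{-M/2}\le\frac1{16T}.\]
Outside $\calB$, if phase $d$ retires every expert, then $G^*>M/q_d$. As $G^*\le4T$, the protocol can give up only on $\calB$. Let $W$ be the sum of $M/q_d$ over the phases that begin. This is a geometric sum, so $W\le16T$ always, and $W\le M/q_0+4G^*$ outside $\calB$. Therefore
\[\E W\le M/q_0+4\,\E G^*+1\le2M/q_0+4\,\E G^*.\]

Within a phase, order the experts by the last day on which they survive, latest first. While the $m$-th expert survives we have $|\calA_t|\ge m$, and its total charge is at most $M+1\le2M$. Summing over the days of the phase,
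\[\sum_t\frac1{|\calA_t|}\sum_{i\in\calA_t}c_i(t)\le\sum_{m=1}^n\frac{2M}m\le2M\ln(en).\]
The phase of day $t$ and the set $\calA_t$ are determined before that day. Multiplying by $4/q_d$, summing over phases and taking expectations shows that the sum of $G_{i_t}(t)$ over the days before giving up has mean at most $8\ln(en)\,\E W$. By Lemma~\ref{lem:surrogate} and the choice of $q_0$,
\[\E\sum_tL_{i_t}(t)\le\frac{RT}2+64\ln(en)\,\E W+T\Pr[\calB]\le\frac{3RT}4+256\ln(en)\,\E G^*+1.\]
Finally, $1\le RT/4$ and $G^*\le\beta|\Lambda|^2\min_i\sum_tL_i(t)$.
\end{proof}

\begin{lemma}\label{lem:comm}
In the broadcast model, Algorithm~\ref{alg:trade} uses $\tO(nk+s/R)$ bits.
\end{lemma}
\begin{proof}
On a sampled day, each server is called once and lists the experts for which it announces. This takes $O(1)$ bits per server and $O(\log n)$ bits per announcement, and lets every party compute the charges. The expected number of sampled days is at most $q_0T=\tO(1/R)$. By (D1), each expert causes at most $k(M+1)$ announcements in each of the $O(\log T)$ phases.
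\end{proof}

Choose
\begin{equation}\label{eq:tau}
\tau=\frac{\alpha}{2^{16}\ln(en)|\Lambda|^2},
\end{equation}
which is at least $1$ by~\eqref{eq:range}. Lemmas~\ref{lem:simple}, \ref{lem:regret} and~\ref{lem:comm} then give the upper bound of Theorem~\ref{thm:norm}.

For the message-passing model, use Algorithm~\ref{alg:simple} with $\tau=1$. Then $k=s$, so no server needs to hear the others. The coordinator computes the charges and, at the end of each sampled day, sends every server the list of newly retired experts. This adds $O(ns\log n)$ bits per phase and $O(s)$ bits per sampled day, and gives the upper bound of Theorem~\ref{thm:mp}.

\section{Full Algorithm}\label{sec:full}
In this section $f$ is a polymatroid, and we reduce $k$ to $\tO(1+s/\tau^3)$. The detector samples whole groups of servers. It measures marginal values with a polymatroid $h$ that is slightly smaller than $f$. We will see that the expected number of announcements from a group $B$ is at most a fixed multiple of $\sqrt{|S\cap B|\,h(S\cap B)}$. Our first task is to choose $h$ and the groups so that these terms have a small sum.

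We start by making the intersection of two random sets nearly worthless.

\begin{lemma}\label{lem:pin}
Let $D>0$, let $A,B$ be independent random sets with the same law, and let $\bar f=\E f(A)$. There is a polymatroid $h$ with $f-D\le h\le f$ and $\E\,h(A\cap B)\le\bar f^2/D$.
\end{lemma}
\begin{proof}
If $\bar f=0$, take $h=f$. Otherwise, let $U_m$ be the union of the first $m$ of a sequence of further independent copies of $A$. Define
\[h_m(S)=\E f(S\mid U_m),\qquad \Delta_m=\E f(U_{m+1})-\E f(U_m)\ge0.\]
Each $h_m$ is a polymatroid, and $f-m\bar f\le h_m\le f$ because $\E f(U_m)\le m\bar f$. We have $\E h_m(A)=\E h_m(B)=\Delta_m$ and $\E h_m(A\cup B)=\Delta_m+\Delta_{m+1}$. Submodularity gives
\[\E h_m(A\cap B)\le\Delta_m-\Delta_{m+1}.\]
Let $N=\lfloor D/\bar f\rfloor+1$, and let $h$ be the average of $h_0,\ldots,h_{N-1}$. Then $f-D\le h\le f$, and the sum telescopes to $\E h(A\cap B)\le\Delta_0/N\le\bar f^2/D$.
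\end{proof}

Let $\calF$ be the family of nonempty sets $B$ with $f(B)\le r$. Its union is the set of light servers. Call a pair $(h,\rho)$ \emph{admissible} if $h$ is a polymatroid with $f-H/2\le h\le f$, and $\rho:\calF\to[0,1]$ satisfies $\sum_{B\ni j}\rho(B)=1$ for every light $j$. Thus $\rho$ is a fractional partition of the light servers into groups of small value. Define
\[\Gamma_{h,\rho}(S)=\sum_{B\in\calF}\rho(B)\sqrt{|S\cap B|\,h(S\cap B)}.\]

\begin{lemma}\label{lem:partition}
There is a distribution on admissible pairs such that, for every $S\in\calF$,
\[\E\,\Gamma_{h,\rho}(S)\le\kappa f(S),\qquad\text{where }\kappa=\sqrt{2s\ln(es)/H}.\]
\end{lemma}
\begin{proof}
Assume that $\calF$ is nonempty. The admissible pairs form a compact set, on which $\Gamma$ is continuous. Hence the vectors $\Gamma_{h,\rho}\in\mathbb{R}^{\calF}$ have a compact convex hull. By the minimax theorem, it suffices to find, for each distribution $\pi$ on $\calF$, an admissible pair with $\E_{A\sim\pi}\Gamma_{h,\rho}(A)\le\kappa\,\E_{A\sim\pi}f(A)$. By continuity, we may assume that $\pi$ has full support.

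Let $A,B\sim\pi$ be independent, and take $h$ from Lemma~\ref{lem:pin} with $D=H/2$. For light $j$, put $y_j=1/\Pr[j\in A]$. For $u>0$, put $B_u=\{j\in B:y_j>u\}$, which is empty or belongs to $\calF$. Define
\[\rho(B')=\E_B\int_0^\infty\one[B_u=B']\,du\qquad(B'\in\calF).\]
Then $\sum_{B'\ni j}\rho(B')=\Pr[j\in B]\,y_j=1$, so the pair is admissible.

Let $z_1\ge z_2\ge\cdots$ list the values $y_j$ for $j\in A\cap B$. Since $\sqrt m-\sqrt{m-1}\le1/\sqrt m$, the Cauchy--Schwarz inequality gives
\[\int_0^\infty\sqrt{|A\cap B_u|}\,du=\sum_m\big(\sqrt m-\sqrt{m-1}\big)z_m\le\Big(\ln(es)\sum_{j\in A\cap B}y_j^2\Big)^{1/2}.\]
Using $h(A\cap B_u)\le h(A\cap B)$ and Cauchy--Schwarz once more,
\begin{align*}
\E_A\Gamma_{h,\rho}(A)&=\E_{A,B}\int_0^\infty\sqrt{|A\cap B_u|\,h(A\cap B_u)}\,du\\
&\le\big(\E\,h(A\cap B)\big)^{1/2}\Big(\ln(es)\,\E\sum_{j\in A\cap B}y_j^2\Big)^{1/2}.
\end{align*}
The first expectation is at most $2\bar f^2/H$. The second is at most $s$, because $\Pr[j\in A\cap B]=y_j^{-2}$. The product is at most $\kappa\bar f$.
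\end{proof}

\begin{algorithm}[!htb]
\caption{Detector for a submodular norm}\label{alg:full}
\begin{algorithmic}[1]
\REQUIRE Level $H$, parameter $\tau\ge1$, distributed set $S$
\STATE $k\gets\lceil s\ln(es)/\tau^3\rceil$ and $J\gets\emptyset$
\STATE With public coins, draw $(h,\rho)$ from Lemma~\ref{lem:partition}
\STATE With public coins, select each $B\in\calF$ independently with probability $\rho(B)/\tau$
\STATE Let $Z$ consist of the heavy servers and all members of selected groups
\FOR{each $j\in S\cap Z$ in order, as long as $|J|<k$}
\STATE $m_j\gets h(j\mid J)$
\STATE $p_j\gets1$ if $j$ is heavy, and $p_j\gets\min\{1,km_j/r\}$ otherwise
\STATE With probability $p_j$, server $j$ announces and is added to $J$
\ENDFOR
\STATE Output the charge~\eqref{eq:charge}
\end{algorithmic}
\end{algorithm}

The detector is Algorithm~\ref{alg:full}. For servers that its loop does not process, set $p_j=m_j=0$. We check the two conditions of Lemma~\ref{lem:easy} in turn.

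\begin{lemma}\label{lem:full:a}
If $f(S)\le r$, then $\E|J|\le kf(S)/r$.
\end{lemma}
\begin{proof}
We may assume $S\ne\emptyset$, so $S\in\calF$ and all its servers are light. Fix the public coins and any $Q\subseteq S$. For $j\in J\cap Q$, submodularity gives $m_j\le h(j\mid J\cap Q\cap[j-1])$. These bounds telescope, so $\sum_{j\in J\cap Q}m_j\le h(Q)$. Since $j$ joins $J$ with conditional probability $p_j$,
\[\E\sum_{j\in Q}p_j^2\le\frac kr\,\E\sum_{j\in Q}p_jm_j=\frac kr\,\E\sum_{j\in J\cap Q}m_j\le\frac kr\,h(Q).\]
By Cauchy--Schwarz, $\E|J\cap Q|=\E\sum_{j\in Q}p_j\le\sqrt{k|Q|h(Q)/r}$.

Every member of $J$ lies in $S\cap B$ for some selected $B$. Sum the last bound over the selected groups and average over the public coins. By Lemma~\ref{lem:partition} and $H=128\tau r$,
\[\E|J|\le\frac1\tau\sqrt{\frac kr}\;\E\,\Gamma_{h,\rho}(S)\le\sqrt{\frac{k\,s\ln(es)}{64\tau^3}}\cdot\frac{f(S)}r\le\frac{kf(S)}r.\qedhere\]
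\end{proof}

\begin{lemma}\label{lem:full:b}
If $f(S)\ge H$ and all servers in $S$ are light, then $\Pr[c=1]\ge1/2$.
\end{lemma}
\begin{proof}
Fix any admissible pair, and let $u=h(S)/(\tau r)$. Since $h(S)\ge H/2$, we have $u\ge64$. For $j\in S$, put $a_j=h(j\mid S\cap[j-1])$. Then $a(S)=h(S)$, and $a(Q)\le h(Q)$ for all $Q\subseteq S$ by submodularity.

We first show that $X=a(S\cap Z)$ is likely to be large. Each light server lies in $Z$ with probability at least $1-e^{-1/\tau}\ge1/(2\tau)$, so $\E X\ge ur/2$. Selecting a group $B$ changes $X$ by at most $a(S\cap B)\le f(B)\le r$. By Fact~\ref{fact:es},
\[\mathrm{Var}(X)\le\sum_B\frac{\rho(B)}\tau\cdot r\cdot a(S\cap B)=\frac{r\,a(S)}\tau=ur^2.\]
Chebyshev's inequality gives $\Pr[X<ur/4]\le16/u\le1/4$. So $X\ge16r$ with probability at least $3/4$.

Fix such a $Z$, and suppose that $c<1$. Then $|J|<k$, so the loop processed all of $S\cap Z$. Each processed server has $m_j\ge a_j$, because the earlier announcers lie in $S\cap[j-1]$. Hence $\sum_jm_j\ge16r$. The servers with $p_j=1$ all announced, so they contribute at most $h(J)\le f(J)<r$ to this sum. All others have $p_j=km_j/r$, and therefore $\sum_jp_j\ge15k$. On the other hand, $\E\sum_jp_j=\E|J|\le k$. By Markov's inequality, the event $c<1$ has conditional probability at most $1/15$. Thus $\Pr[c=1]\ge\frac34\cdot\frac{14}{15}>\frac12$.
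\end{proof}

By Lemmas~\ref{lem:easy}, \ref{lem:full:a} and~\ref{lem:full:b}, Algorithm~\ref{alg:full} is a $(256\tau,\lceil s\ln(es)/\tau^3\rceil)$-detector. With $\tau$ as in~\eqref{eq:tau}, Lemmas~\ref{lem:regret} and~\ref{lem:comm} give the upper bound of Theorem~\ref{thm:sub}.

\section{Lower Bounds}\label{sec:lower}
\subsection{Approximate Regret}
We give one expert a set from a large random family, and give all other experts fresh random sets. We first show that the special expert is hard to find. We then construct norms for which it is the only good expert.

Let $P$ be the distribution on subsets of $[s]$ that includes each server independently with probability $\varrho\in(0,1)$. Let $b\ge C\log(ns)$ and $K=\lceil e^{b/8}\rceil$, and draw $A_1,\ldots,A_K$ independently from $P$. Information is measured in nats.

\begin{lemma}\label{lem:fool}
With probability at least $0.9$, every product distribution $Y$ on subsets of $[s]$ with $D_{\mathrm{KL}}(Y\|P)\le b/64$ satisfies
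\begin{equation}\label{eq:fool}
\frac1K\sum_{a\in[K]}\frac{Y(A_a)}{P(A_a)}\ge\frac14.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the event of Fact~\ref{fact:vc}. Moving the marginals of $Y$ toward $\varrho$ does not increase the divergence, so by continuity we may assume that they lie in $(0,1)$. Then $\lambda=Y/P$ has an affine logarithm, and each set $\{\lambda>z\}$ is a halfspace.

Since $v\ln(1/v)\le1$ for $v>0$, we have $\E_Y\max(\ln\lambda,0)\le b/64+1$. With $z_0=e^{b/32+2}$, Markov's inequality gives $Y(\lambda\le z_0)\ge1/2$, and so $\E_P\min(\lambda,z_0)\ge1/2$. Integrating the guarantee of Fact~\ref{fact:vc} over $z\in[0,z_0]$ yields
\[\frac1K\sum_a\min(\lambda(A_a),z_0)\ge\frac12-O\big(z_0\sqrt{s/K}\big)\ge\frac12-O\big(\sqrt s\,e^{-b/32}\big)\ge\frac14.\qedhere\]
\end{proof}

Suppose that server $j$ knows which of the sets $S_1,\ldots,S_n$ contain it. Under $\Pr_0$, these sets are independent draws from $P$. Under $\Pr_i$, the set $S_i$ is replaced by $A_a$ for a uniformly random $a\in[K]$.

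\begin{lemma}\label{lem:plant}
Suppose that the conclusion of Lemma~\ref{lem:fool} holds. If the output $I$ of a broadcast protocol satisfies $\Pr_i[I=i]\ge0.95$ for all $i\in[n]$, then the protocol costs at least $nb/512$ bits.
\end{lemma}
\begin{proof}
Suppose that the cost is $Q<nb/512$. Treat the coins of the coordinator as public, and let $\Pi$ consist of the public coins and the transcript, so that $\Pi$ determines $I$. Given the public coins, the transcripts are prefix-free. Under $\Pr_0$ the sets are independent, so their mutual informations with $\Pi$ sum to at most $Q$.

At most one index has $\Pr_0[I=i]>1/2$. Among the others, choose $i$ such that the mutual information between $S_i$ and $\Pi$ is at most $2Q/n$. Let $Y_\Pi$ be the law of $S_i$ given $\Pi$ under $\Pr_0$. Then $\E_0D_{\mathrm{KL}}(Y_\Pi\|P)\le b/256$. By Markov's inequality, the event
\[\mathcal{E}=\{I\ne i\text{ and }D_{\mathrm{KL}}(Y_\Pi\|P)\le b/64\}\]
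has $\Pr_0[\mathcal{E}]\ge1/4$.

Given the public coins, the probability of a transcript is a product of one factor for each server, depending only on the input of that server. The inputs of the servers are independent under $\Pr_0$, so they remain independent given $\Pi$. In particular, $Y_\Pi$ is a product distribution. By Bayes' rule, the density of $\Pi$ under $\Pr_i$ relative to $\Pr_0$ is the left side of~\eqref{eq:fool} with $Y=Y_\Pi$. Therefore $\Pr_i[I\ne i]\ge\Pr_0[\mathcal{E}]/4\ge1/16$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $\tau\ge2$ be an integer, and take either
\[\text{(i) } b=\frac s{\tau^2},\ \ \varrho=\frac1\tau,\qquad\text{or}\qquad\text{(ii) } b=\frac s{160\tau^3},\ \ \varrho=\frac{2b\tau}s.\]
Suppose $b\ge C\log(ns)$. With probability at least $0.9$ there is a monotone norm, submodular in case (ii), such that $f([s])=1$, $f(A_a)\le4/\tau$ for all $a\in[K]$, and $\Pr_{S\sim P}[f(S)<1]\le0.01/n$.
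\end{lemma}
\begin{proof}
Draw one more set $A_0\sim P$. In each case we define $f\le1$ from $A_1,\ldots,A_K$ alone. We then give an event of probability $1-O(e^{-b/8})$ on which $f$ comes from a norm of the required kind, $f(A_a)\le4/\tau$ for $a\in[K]$, and $f(A_0)=1$. The lemma follows by applying Markov's inequality to the conditional failure probability given $A_1,\ldots,A_K$.

(i) Let $\|x\|$ be the maximum of $\sum_jy_j|x_j|$ over all $y\ge0$ with $y([s])\le1$ and $y(A_a)\le4/\tau$ for all $a\in[K]$. By Chernoff bounds, except with probability $e^{-b\tau/8}+Ke^{-b/3}$, we have $|A_0|\ge b\tau/2$ and $|A_0\cap A_a|\le2b$ for all $a\in[K]$. Then $y=\one_{A_0}/|A_0|$ is feasible, so $f(A_0)=1$.

(ii) For $E\subseteq\{0,\ldots,K\}$, let $A_E=\bigcup_{a\in E}A_a$, and define the overlap $o(E)=\sum_{a\in E}|A_a|-|A_E|$. It is a sum of $s$ independent terms $\max(N_j-1,0)$ with $N_j\sim\mathrm{Bin}(|E|,\varrho)$. If $|E|\le2\tau$, then $|E|\varrho\le1$ and
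\[\E\,e^{o(E)}\le\Big(1+\sum_{m\ge2}\frac{(|E|\varrho)^me^{m-1}}{m!}\Big)^s\le e^{5s|E|^2\varrho^2}\le e^{b|E|/4}.\]
Hence $\Pr[o(E)>b|E|/2]\le e^{-b|E|/4}$. By a union bound and a Chernoff bound, with probability $1-O(e^{-b/8})$ we have $o(E)\le b|E|/2$ whenever $|E|\le2\tau$, and $|A_0|\ge b\tau$. Assume this event.

Following~\cite{BH11}, define for $E\subseteq[K]$
\[\Phi(S,E)=|S\cup A_E|-\sum_{a\in E}(|A_a|-b),\qquad F(S)=\min\Big\{\frac{b\tau}2,\ \min_{|E|\le\tau}\Phi(S,E)\Big\}.\]
For $|E|\le2\tau$, we have $\Phi(S,E)\ge b|E|-o(E)\ge b|E|/2$. So $F(\emptyset)=0$, and $F(S)\le\Phi(S,E)$ holds for all $|E|\le2\tau$. Clearly $F$ is monotone.

To check submodularity, take sets $S,S'$. If either has value $b\tau/2$, the submodular inequality follows from monotonicity. Otherwise, let $E,E'$ attain their minima. As a function of the pair, $\Phi$ is a coverage function plus an additive one, so
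\[F(S)+F(S')\ge\Phi(S\cup S',E\cup E')+\Phi(S\cap S',E\cap E')\ge F(S\cup S')+F(S\cap S').\]
Finally, $F(A_a)\le\Phi(A_a,\{a\})=b$ for $a\in[K]$, while for $|E|\le\tau$,
\[\Phi(A_0,E)=|A_0|+b|E|-o(E\cup\{0\})\ge|A_0|-b/2\ge b\tau/2.\]
Take $f=2F/(b\tau)$ and its Lov\'asz extension.
\end{proof}

The remaining terms come from the $\ell_\infty$ norm, which is submodular.

\begin{lemma}\label{lem:max}
Let $\alpha\ge1$ and $1/T\le R\le1/100$. For the $\ell_\infty$ norm, $\alpha$-regret $R$ requires $\Omega(n+s/R)$ bits in the broadcast model and $\Omega(ns+s/R)$ bits in the message-passing model.
\end{lemma}
\begin{proof}
Let the cost be $Q$. Take $N=\Omega(1/R)$ disjoint blocks of $m=\lceil8RT\rceil$ consecutive days. On the all-zero input, there are a block and a server $j$ such that $j$ is called in that block with probability at most $Q/(sN)$. Let $E$ be either $\{1\}$ or $[n]\setminus\{1\}$, chosen so that experts in $E$ are played on at least $m/2$ days of the block in expectation. Now give the experts in $E$ local loss $1$ at server $j$ throughout the block. The best expert still has loss $0$. Unless $j$ is called during the block, the execution is unchanged until the block ends. Hence $m/2-mQ/(sN)\le RT\le m/8$, and $Q=\Omega(s/R)$.

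Next, given sets $X_1,\ldots,X_s\subseteq[n]$, put $\ell_i(j,t)=\one[i\notin X_j]$. If the sets have a common element, then the best expert has loss $0$, so the expert played on a random day is a common element with probability at least $0.99$. It can be verified with $O(s\log n)$ bits. After truncating long executions and repeating $O(1)$ times, Theorem~\ref{thm:disj} gives $Q+O(s\log n)=\Omega(ns)$ in the message-passing model. Taking $X_3=\cdots=X_s=[n]$ gives $Q+O(1)=\Omega(n)$ in the broadcast model. This proves the claim for large $n$, and for bounded $n$ the first paragraph suffices.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:norm}, \ref{thm:sub} and~\ref{thm:mp}]
Lemma~\ref{lem:max} settles Theorem~\ref{thm:mp} and the terms $n+s/R$. For the remaining terms, let $\tau=\lceil400\alpha\rceil$ and take $b$ from case (i) or (ii) of Lemma~\ref{lem:hard}. Thus $b=\Theta(s/\alpha^2)$ or $b=\Theta(s/\alpha^3)$. If $b<C\log(ns)$, then $nb=\tO(n)$ and we are done.

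Otherwise, fix a family that satisfies Lemmas~\ref{lem:fool} and~\ref{lem:hard}. Run the protocol with $\ell_i(j,t)=\one[j\in S_i]$ on every day, and let $I$ be the expert played on a uniformly random day. Under $\Pr_i$, the regret guarantee gives $\E f(S_I)\le4\alpha/\tau+R\le0.02$. Except with probability $0.01$, every expert other than $i$ has loss $1$. So $\Pr_i[I\ne i]\le0.03$, and Lemma~\ref{lem:plant} shows that the cost is $\Omega(nb)$.
\end{proof}

The same family, together with Algorithm~\ref{alg:full}, gives the streaming result.

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
If $\alpha<2048$, store $S$. Otherwise let $\tau=\alpha/2048$ and $\beta=256\tau$. The analysis of Algorithm~\ref{alg:full} holds for any order fixed in advance, and the algorithm stores only $J$. Run $O(\log s)$ independent copies at each of the $O(\log s)$ powers of two $H$ that cover the range of $f$. Say that a level fires if its average charge is at least $3/8$. With probability at least $2/3$, every level $H\le f(S)$ fires and no level $H\ge4\beta f(S)$ does. Twice the largest firing level, or $0$ if none fires, then lies in $[f(S),8\beta f(S)]=[f(S),\alpha f(S)]$.

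For the lower bound, use case (ii) of Lemma~\ref{lem:hard} with $n=2$ and $\tau=\lceil400\alpha\rceil$. We may assume $b\ge C\log(2s)$, and the nonzero values of $f$ are then at least $1/s$. Present sets in increasing order. An $\alpha$-approximation distinguishes a random $A_a$ from a draw of $P$ with advantage at least $1/3-0.01$. There are only $\exp(O(sm2^m))$ deterministic tests with $m$ bits of memory. For $m\le b/100$, Hoeffding's inequality and a union bound show that, with probability at least $0.9$ over the family, all of them have advantage at most $0.1$. The same then holds for randomized tests, so $\Omega(s/\alpha^3)$ bits are needed.
\end{proof}

\subsection{Ordinary Regret}
For $\alpha=1$ a small constant gap suffices, and a submodular function can encode an inner product with such a gap.

\begin{lemma}\label{lem:ip}
Let $s\ge C$, and split the servers into two nearly equal halves. For some $b=\Omega(s)$, there are subsets $X_x$ of the first half and $Y_y$ of the second, indexed by $x,y\in\mathbb{F}_2^b$, and a polymatroid $f$ with $f([s])=1$, such that
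\[f(X_x\cup Y_y)=\gamma_0+\gamma\langle x,y\rangle.\]
Here $\langle x,y\rangle\in\{0,1\}$, and $\gamma_0$ and $\gamma\ge1/1536$ do not depend on $x,y$.
\end{lemma}
\begin{proof}
In each half, take a Gilbert--Varshamov code of distance at least $s/8$ and keep $2^b$ codewords of its most common weight. The sets $A_{xy}=X_x\cup Y_y$ then have equal sizes and pairwise symmetric differences at least $s/8$. Define
\[F(S)=|S|(9s-4|S|)+\sum_{x,y}\langle x,y\rangle\cdot\max\Big(\frac s{16}-|S\triangle A_{xy}|,\,0\Big)^2.\]
At any $S$, at most one term of the sum is nonzero. Consider the mixed second difference at the four sets $S$, $S\cup\{j\}$, $S\cup\{j'\}$ and $S\cup\{j,j'\}$. The first part of $F$ contributes $-8$. At most four terms of the sum contribute, each at most $2$. So $F$ is submodular. Adding an element raises the first part by at least $s$ and lowers the sum by at most $s/8$, so $F$ is monotone. Let $f=(F-F(\emptyset))/(F([s])-F(\emptyset))$. The denominator is at most $6s^2$, and at $A_{xy}$ the sum equals $\langle x,y\rangle s^2/256$.
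\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Use the Lov\'asz extension of the function in Lemma~\ref{lem:ip}, and suppose that a protocol has regret $R$ and cost $Q$. Let $\delta=\delta_0/4$ and $\eps=1536R/\delta$, and let $m=\lceil\eps^{-2}\ln(2n/\delta)\rceil$. Consider the problem of finding, in a matrix $z\in\{0,1\}^{n\times m}$, a row whose mean is within $\eps$ of the smallest row mean.

Suppose that $z_{iu}=\langle x_{iu},y_{iu}\rangle$, where Alice holds the vectors $x_{iu}$ and Bob holds the vectors $y_{iu}$. Each simulates one half of the servers. On each day they pick a fresh random column $u$ with public coins, and give expert $i$ the indicator of $X_{x_{iu}}\cup Y_{y_{iu}}$ as its local losses. The expert played on a day is independent of the column of that day. Hence the row played on a random day has expected mean at most $R/\gamma\le\delta\eps$ above the smallest, and it is a correct answer with probability at least $1-\delta$. Stopping after $Q/\delta$ bits adds at most $\delta$ to the error.

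Since $s\ge C\log(n/R)$, Theorem~\ref{thm:lift} applies with $N=nm$. It gives a decision tree of depth $O(Q/b+1)$ and error at most $3\delta$. Now fill row $i$ with independent flips of coin $i$. By Hoeffding's inequality, all row means are within $\eps$ of the biases with probability at least $1-\delta$. The tree therefore finds a coin whose bias is within $3\eps$ of the smallest, with error at most $\delta_0$. Theorem~\ref{thm:coin} gives $Q/b+1=\Omega(n/\eps^2)$. As $R\le1/C$, we conclude that $Q=\Omega(ns/R^2)$.
\end{proof}

\section*{Conclusion}
For submodular losses, ordinary regret requires essentially all local losses on about $1/R^2$ days. Above a polylogarithmic approximation factor $\alpha$, the broadcast cost per expert over the whole horizon is $\tT(1+s/\alpha^3)$, compared with $\tT(1+s/\alpha^2)$ for general monotone norms. Three questions remain. We have not determined the dependence on $R$ when $\alpha$ lies strictly between $1$ and the threshold in~\eqref{eq:range}. We do not know whether the submodular bound can be attained in polynomial time from a value oracle. Finally, Algorithm~\ref{alg:full} adapts to earlier announcements, and we do not know whether linear sketches, which also allow deletions, achieve the same trade-off.

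\end{document}
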